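\documentclass[preprint,1p]{elsarticle}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newenvironment{pfof}[1]{\par\medskip\noindent\textsc{Proof of #1.} }{\hfill$\square$\par\medskip}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Gm}{\mathbf{\Gamma}}
\newcommand{\hO}{\hat{\mathbf{\Omega}}}
\newcommand{\OL}{\hat{\mathbf{\Omega}}^{\mathrm{L}}}
\newcommand{\ORi}{\hat{\mathbf{\Omega}}^{\mathrm{R}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rk}{\mathcal{R}}
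\newcommand{\tp}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{Sharp Risk Comparisons of Ridge and Linear Shrinkage Estimators of Inverse Covariance Matrices from High-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A precision matrix may be estimated by inverting a linear shrinkage estimator $\alpha\bS+\beta\bI$, or by maximizing the likelihood under a quadratic (ridge) penalty. Van Wieringen and Peeters found the second approach to have lower risk in simulations. We determine to what extent this holds for all covariance matrices, when the dimension $p$ exceeds the sample size $n$ and the target is a scalar matrix. For elliptical data, under Frobenius or quadratic loss, each linear shrinkage estimator with $0<\alpha\le1$ has an explicit ridge counterpart whose risk is larger by at most a factor depending only on $p/n$. This factor tends to $16/9$ as $p/n\to\infty$, and no smaller limit is valid over the whole model. For Gaussian data and Frobenius loss more is true. Diagonal loading is strictly dominated by its ridge counterpart when $p\ge4n+3$. For $p\ge16n$ the ridge estimator can beat optimally tuned linear shrinkage by a factor of order $\sqrt n$, and with high probability no eigenvalue shrinkage can gain more. For a non-scalar target the comparison fails, but a weighted penalty restores it.
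\end{abstract}

\begin{keyword}
admissibility \sep elliptical distributions \sep high-dimensional precision matrix estimation \sep $\ell_2$-penalization \sep linear shrinkage
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{Intro}
Let $\bS$ be the sample covariance matrix of $n$ observations on $p>n$ variables with covariance matrix $\Sg$. Since $\bS$ is singular, an estimator of the precision matrix $\Om=\Sg^{-1}$ requires regularization. The most familiar choice is to invert a linear shrinkage estimator:
\begin{equation}\label{lin}
\OL(\alpha,\beta)=(\alpha\bS+\beta\bI)^{-1},\qquad 0<\alpha\le1,\quad\beta>0 .
\end{equation}
This family contains diagonal loading ($\alpha=1$) and the convex combinations of $\bS$ with a scalar target \cite{LW04,SS05}. Van Wieringen and Peeters \cite{vWP} call these the Type II and Type I archetypes. As an alternative they maximize
\begin{equation}\label{pen}
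\ln|\Om|-\tr(\bS\Om)-\tfrac{\lambda}{2}\|\Om-\bT\|_F^2
\end{equation}
for a target matrix $\bT$ (see also \cite{WT09,ROPE}). We reserve the name \emph{ridge estimator} for this maximizer. Their main argument for it is that it had lower risk than the archetypes in a simulation study with four precision matrices. The same argument accompanies the software \cite{rags}. To our knowledge no theorem has compared the two risks over all $\Sg$.

Existing theory addresses other comparisons. The ridge estimator is compared with the unpenalized estimator in \cite{vW17}. Domination results in the tradition of \cite{EM76,Haff79} extend to $p>n$, with multiples of the pseudo-inverse of $\bS$ as the benchmark \cite{KS08}. Random matrix theory gives limiting losses and asymptotically optimal shrinkage \cite{LW12,DGJ18,BP24,BDP26}, but these limits are not uniform in $\Sg$. The form of our question comes from regression. There, principal component regression and gradient flow are known to be within a constant factor of ridge regression on every instance, and the former can be far better \cite{DFKU13,AKT19}. Those arguments compare linear smoothers coordinate by coordinate. Here both estimators are nonlinear in the data, and their eigenvectors differ from those of $\Sg$.

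We first match the penalty parameters of the two families (Section \ref{Est}). Section \ref{Ell} shows that, for elliptical data and every $\Sg$, the matched ridge estimator loses at most a factor that tends to $16/9$ as $p/n\to\infty$. It also shows that neither this constant nor the condition $p>n$ can be improved within the model. Section \ref{Gauss} concerns Gaussian data and Frobenius loss. There the factor is close to one, with high probability, unless $\alpha$ is of order $n/p$. Diagonal loading is strictly dominated once $p\ge4n+3$, and the largest possible gain over linear shrinkage has order $\sqrt n$. Section \ref{Targets} treats non-scalar targets, and Section \ref{Discuss} lists what remains open. All proofs are in \ref{Proofs}.

\section{Archetypal and Alternative Estimators}\label{Est}
\subsection{Model and Loss}
The $n\times p$ data matrix is assumed to satisfy
\begin{equation}\label{model}
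\bY=\bZ\Sg^{1/2},\qquad \bZ\mathbf{O}\overset{d}{=}\bZ\ \text{ for every orthogonal }\mathbf{O},
\end{equation}
with $\bZ$ of full rank almost surely and $\Sg$ positive definite (p.d.). We put $\bS=\bY\tp\bY/n$ and call (\ref{model}) the \emph{elliptical model}. It covers normal and multivariate $t$ samples, allows dependence between observations, and requires no moments. A centered sample of size $n+1$ can be written in the same form. The data are \emph{Gaussian} if $\bZ$ has independent standard normal entries.

We use the two loss functions of \cite{vWP}, Frobenius loss and quadratic loss:
\[
L_F[\hO]=\|\hO-\Om\|_F^2,\qquad L_Q[\hO]=\|\hO\Sg-\bI\|_F^2 .
\]
Their expectations are the risks $\Rk_F$ and $\Rk_Q$.

\subsection{Matching the Penalty Parameters}
For $\bT=\psi\bI$ with $\psi\ge0$, the maximizer of (\ref{pen}) is $\ORi(\lambda,\psi)=f(\bS)$, where $f(x)$ is the positive root of
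\begin{equation}\label{root}
1/f-\lambda f=x-\lambda\psi ,
\end{equation}
see \cite{vWP}. When $p>n$ it is natural to let the two estimators agree on the null space of $\bS$. This leaves one free parameter $M\ge\alpha$:
\begin{equation}\label{match}
\hO^{(M)}(\alpha,\beta)=\ORi(\lambda,\psi),\qquad
\lambda=\frac{M\beta^2}{\alpha},\quad\psi=\frac{1-\alpha/M}{\beta}.
\end{equation}
Write $s=\alpha x/\beta$, $u(x)=1/(1+s)$ and $w(x)=\beta f(x)$. Then $\OL=u(\bS)/\beta$ and $\hO^{(M)}=w(\bS)/\beta$.

\begin{lemma}[Eigenvalue shrinkage]\label{LemMatch}
Let $(M,K)$ be $(3-2\alpha,\,4/3)$ or $(1,\,2)$. Then, for all $x\ge0$,
\begin{equation}\label{Kcond}
0\le w\le1,\qquad w\le Ku,\qquad 1-w\le K(1-u).
\end{equation}
\end{lemma}

\begin{remark}
The choice $M=1$ keeps the target of the archetype. The estimator $[(1-\lambda_{\mathrm I})\bS+\lambda_{\mathrm I}\bI]^{-1}$ is then matched with target $\bI$ and penalty $\lambda_{\mathrm I}^2/(1-\lambda_{\mathrm I})$. This differs from the penalty $\lambda_{\mathrm I}/(1-\lambda_{\mathrm I})$ used in \cite{vWP}. For diagonal loading both choices of $M$ give $\psi=0$ and $\lambda=\beta^2$, as in \cite{vWP}.
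\end{remark}

\section{Comparing the Estimators for Elliptical Data}\label{Ell}
This section bounds the ratio of the two risks uniformly over the model (Section \ref{Risk}) and shows that the bound is asymptotically sharp (Section \ref{Sharp}).

\subsection{Risk}\label{Risk}
\begin{theorem}[Uniform comparison]\label{Main}
Let $p>n\ge1$, let the data follow (\ref{model}), and let $(M,K)$ be $(3-2\alpha,\,4/3)$ or $(1,\,2)$. Put $\delta(\nu)=4\sqrt\nu+10\nu$.
\begin{enumerate}[i.]
\item For all $\alpha\in(0,1]$ and $\beta>0$,
\[
\Rk_F[\hO^{(M)}(\alpha,\beta)]\le K^2\Big(1+\frac{\sqrt{np}}{p-n}\Big)^2\,\Rk_F[\OL(\alpha,\beta)].
\]
\item The same inequality holds for $\Rk_Q$ with the factor $K^2[1+\delta(\nu)]^2$, where $\nu=n/(p-n)$.
\item Let $\epsilon\in(0,1)$ and $t=\ln(2p/\epsilon)$, and suppose that $p-n\ge32t$. Put $\nu=(4n+6t)/(p-n)$. With probability at least $1-\epsilon$,
\[
L[\hO^{(M)}(\alpha,\beta)]\le K^2[1+\delta(\nu)]^2\,L[\OL(\alpha,\beta)]
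\]
holds simultaneously for all $\alpha\in(0,1]$, all $\beta>0$ and $L\in\{L_F,L_Q\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The matching (\ref{match}) does not involve $\Sg$. Part (iii) therefore applies to data-driven choices of $(\alpha,\beta)$, such as that of \cite{LW04} or cross-validation. For fixed $\epsilon$ all three factors tend to $K^2$ as $p/n\to\infty$, also when $n$ stays fixed. In the dimensions simulated in \cite{vWP}, namely $p=100$ and $n=5,10,25$, the factor in (i) with $K=4/3$ is below $2.8$, $3.3$ and $5$, respectively.
\end{remark}

The idea of the proof is as follows. An eigenvector of $\Sg$ with a typical eigenvalue lies mostly in the null space of $\bS$, and its error is controlled by the last inequality in (\ref{Kcond}). An eigenvector that lies mostly in the range of $\bS$ must have a large eigenvalue. Its precision is then close to zero, and its error is controlled by $w\le Ku$. The constant in (i) also uses the following property of the first moment of linear shrinkage.

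\begin{lemma}[Monotonicity]\label{LemMono}
Under (\ref{model}), let $b>0$ and let $q_j=\E[\be_j\tp\bS(\bS+b\bI)^{-1}\be_j]$, where $\be_1,\dots,\be_p$ are orthonormal eigenvectors of $\Sg$ with eigenvalues $\sigma_1,\dots,\sigma_p$. If $\sigma_i\ge\sigma_j$, then
\[
q_i\ge q_j\qquad\text{and}\qquad\frac{q_i}{\sigma_i(1-q_i)}\le\frac{q_j}{\sigma_j(1-q_j)} .
\]
\end{lemma}

In the large-dimensional limit the second inequality corresponds to an equality, known as subordination \cite{Biane98}. The lemma states that one direction of it holds exactly in every dimension.

\subsection{Sharpness}\label{Sharp}
Fix either loss function. Let $\mathcal C$ be the supremum of $\Rk[\ORi(\lambda,\psi)]/\Rk[\OL(\alpha,\beta)]$ over all models (\ref{model}) with $\E(\bS)=\Sg$.

\begin{proposition}[Sharpness]\label{PropSharp}
~
\begin{enumerate}[i.]
\item Let $p>4n$, $\alpha=4n/p$ and $\beta=1$. For every $(\lambda,\psi)$,
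\[
\sqrt{\mathcal C}\ge\min\Big\{\frac{4/3}{1+\sqrt{2/n}},\ 1-\sqrt\alpha+\frac1{3+\sqrt\alpha}\Big\}.
\]
If the ridge estimator keeps the target $\psi=1-\alpha$ of the archetype, then $\sqrt{\mathcal C}\ge1-\sqrt\alpha+1/(1+\sqrt\alpha)$.
\item If $p\le n$, then $\mathcal C=\infty$ for all $(\alpha,\beta)$ and $(\lambda,\psi)$.
\end{enumerate}
\end{proposition}

Letting $n$ and $p/n$ grow shows that the constants $16/9$ and $4$ of Theorem \ref{Main} cannot be lowered, not even by a matching that depends on $n$ and $p$. The distributions used to prove this are not Gaussian.

\section{Comparing the Estimators for Gaussian Data}\label{Gauss}
In this section the data are Gaussian and the loss is $L_F$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Domination}
The estimator (\ref{lin}) maximizes $\ln|\Om|-\alpha\tr(\bS\Om)-\beta\tr(\Om)$. Let $\tilde\Om(\alpha,\beta)$ be the maximizer when the linear penalty $\beta\tr(\Om)$ is replaced by $\frac12\beta^2\|\Om\|_F^2$. This is the ridge estimator $\ORi(\beta^2,0)$ computed from $\alpha\bS$ instead of $\bS$.

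\begin{theorem}[Domination and admissibility]\label{Dom}
Let the data be Gaussian with $p>n$.
\begin{enumerate}[i.]
\item If $\alpha(p-3n-3)\ge n$, then $\Rk_F[\tilde\Om(\alpha,\beta)]<\Rk_F[\OL(\alpha,\beta)]$ for every $\beta$ and every $\Sg$. In particular, $\ORi(\beta^2,0)$ strictly dominates $(\bS+\beta\bI)^{-1}$ when $p\ge4n+3$.
\item If $\alpha(p+n-1)<n$, then $\OL(\alpha,\beta)$ is admissible under $L_F$.
\end{enumerate}
\end{theorem}

Part (ii) is the classical conjugate prior argument. It shows that the threshold in (i) is sharp to first order as $p/n\to\infty$. It also shows that no estimator can dominate every archetype. The ridge estimator with the target of the archetype nevertheless comes close on both sides of the threshold.

\begin{theorem}[Near domination]\label{Near}
Let the data be Gaussian with $p\ge16n$. With probability at least $1-Ce^{-cp}$, simultaneously for all $\alpha\in(0,1]$ and $\beta>0$,
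\[
L_F[\hO^{(1)}(\alpha,\beta)]\le\big(1+C\min\{\sqrt a,\,1/a\}\big)\,L_F[\OL(\alpha,\beta)],\qquad a=\alpha p/n .
\]
\end{theorem}

\subsection{The Size of the Gain}
The comparison does not hold in the other direction. One dominant factor is enough to break it, even if linear shrinkage is tuned with knowledge of both $\Sg$ and the data.

\begin{theorem}[Largest gain]\label{Gain}
Let the data be Gaussian.
\begin{enumerate}[i.]
\item Let $p>n\ge7$ and $\Sg=\diag(\ell,1,\dots,1)$. Then
\[
\liminf_{\ell\to\infty}\frac{\E\inf_{\alpha,\beta}L_F[\OL(\alpha,\beta)]}{\Rk_F[\ORi(\ell^{2/3},1)]}\ge\sqrt{\frac{(n-1)(p-n)}{p-1}} .
\]
\item Let $p\ge16n$ and let $\Sg$ be arbitrary. With probability at least $1-Ce^{-cp}$, simultaneously for all functions $f:[0,\infty)\to(0,\infty)$,
\[
\inf_{\alpha,\beta}L_F[\OL(\alpha,\beta)]\le C\sqrt n\,L_F[f(\bS)].
\]
\end{enumerate}
\end{theorem}

Linear shrinkage has a single slope, with which it must both flatten the noise eigenvalues and retain the factor. The ridge estimator of the covariance matrix has slope close to zero well below $x=\lambda\psi$ and slope close to one well above it, so it can do both.

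\section{General Targets}\label{Targets}
The restriction to scalar targets is essential for the penalty in (\ref{pen}).

\begin{proposition}[Non-scalar targets]\label{PropT}
Let the data be Gaussian with $p>n$ and $p\ge3$. Let $\bT$ be p.d.\ and not a multiple of $\bI$, and let $\ORi(\lambda,\bT)$ maximize (\ref{pen}). For every $C_0$ there is a $\Sg$ with
\[
\inf_{\lambda>0}\Rk_F[\ORi(\lambda,\bT)]>C_0\inf_{0<\alpha<1}\Rk_F\big[\{\alpha\bS+(1-\alpha)\bT^{-1}\}^{-1}\big].
\]
\end{proposition}

\begin{remark}\label{Weighted}
The remedy is to measure the distance to the target in the scale of the target. For a nonrandom p.d.\ matrix $\Gm$, compare $(\alpha\bS+\beta\Gm)^{-1}$ with the estimator obtained under the penalty $\frac\lambda2\|\Gm^{1/2}\Om\Gm^{1/2}-\psi\bI\|_F^2$. Under the transformation $\bY\mapsto\bY\Gm^{-1/2}$, which preserves (\ref{model}), these become $\OL$ and $\ORi$. Theorems \ref{Main}--\ref{Gain} thus apply with the losses evaluated in the transformed coordinates. For Frobenius loss in the original coordinates, the factors in Theorem \ref{Main} are multiplied by at most the squared condition number of $\Gm$.
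\end{remark}

\section{Discussion}\label{Discuss}
For $p>n$ and scalar targets, the preference expressed in \cite{vWP} has a precise form that holds for every covariance matrix. Replacing linear shrinkage by its ridge counterpart costs at most a bounded factor. For Gaussian data, Frobenius loss and large $p/n$, it costs almost nothing unless $\alpha$ is of order $n/p$. The opposite replacement can cost a factor of order $\sqrt n$.

Two practical points follow. The penalty parameters should be matched as in (\ref{match}), and a non-scalar target should enter through the weighted penalty of Remark \ref{Weighted}.

We have not determined the best constant for Gaussian data when $\alpha$ is of order $n/p$, nor the smallest $p$ for which diagonal loading is dominated. Our results also do not cover Kullback--Leibler loss, or non-scalar targets estimated from the same data.

\appendix
\section{Proofs}\label{Proofs}
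Except in the proof of Proposition \ref{PropT}, rotation invariance allows us to take $\Sg=\diag(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$. The columns of $\bZ$ are denoted by $\bz_j$.

\begin{pfof}{Lemma \ref{LemMatch}}
Substituting (\ref{match}) in (\ref{root}) gives $s=(1-w)(\alpha/w+M)$. Hence $0<w\le1$, with $w(0)=1$, and for $x>0$
\begin{equation}\label{ratios}
\frac wu=w+(1-w)(\alpha+Mw),\qquad\frac{1-w}{1-u}=1-w+\frac{w}{\alpha+Mw}.
\end{equation}
For $M=1$ these are at most $5/4$ and $2$. For $M=3-2\alpha$ and fixed $w$, both right-hand sides are convex in $\alpha\in[0,1]$. At $\alpha=0$ they equal $4w-3w^2$ and $4/3-w$, and at $\alpha=1$ they are at most $5/4$ and $1$. All these values are at most $4/3$.
\end{pfof}

\begin{pfof}{Lemma \ref{LemMono}}
Relabel the two indices as $1$ and $2$, with $\sigma_1\ge\sigma_2$. Write $\bS=\Sg^{1/2}\mathbf W\Sg^{1/2}$. We may assume $\mathbf W$ invertible, by adding $\epsilon\bI$ to it and letting $\epsilon\to0$ at the end. With $\bN=b\mathbf W^{-1}$,
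\[
\bS(\bS+b\bI)^{-1}=\Sg^{1/2}(\Sg+\bN)^{-1}\Sg^{1/2}.
\]
Partition the coordinates into the first two and the rest. The leading block of $(\Sg+\bN)^{-1}$ is $(\mathbf D+\bN')^{-1}$, where $\mathbf D=\diag(\sigma_1,\sigma_2)$ and
\[
\bN'=\bN_{11}-\bN_{12}(\Sg_{22}+\bN_{22})^{-1}\bN_{21}\succ0 .
\]
The law of $\bN'$ is invariant under rotations of the plane. Condition on its eigenvalues $a,c$, so that the angle $\varphi$ of its eigenvectors is uniform. With $a_j=\sqrt{\sigma_j+a}$ and $c_j=\sqrt{\sigma_j+c}$,
\[
|\mathbf D+\bN'|=a_1^2c_2^2\cos^2\varphi+a_2^2c_1^2\sin^2\varphi .
\]
The average of the logarithm over $\varphi$ is $2\ln[(a_1c_2+a_2c_1)/2]$. Differentiating with respect to $\sigma_j$ shows that the average $k_j$ of $[(\mathbf D+\bN')^{-1}]_{jj}$ satisfies
\[
\frac1{k_j}=a_jc_j\,\frac{a_1c_2+a_2c_1}{a_1a_2+c_1c_2},\qquad j=1,2 .
\]
Now $(a_1c_1-a_2c_2)(a_1c_2+a_2c_1)=(\sigma_1-\sigma_2)(a_1a_2+c_1c_2)$. Hence $1/k_j=\sigma_j+\theta$ with the same $\theta$ for both indices, and $\theta>0$ because $\bN'\succ0$.

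It follows that $q_j=q(\sigma_j)$ for $j=1,2$, where $q(\sigma)=\E[\sigma/(\sigma+\theta)]$ and the law of $\theta$ is held fixed. The function $q$ is increasing. Moreover,
\[
\sigma\,\frac{1-q(\sigma)}{q(\sigma)}=\frac1{\E(\sigma+\theta)^{-1}}-\sigma
\]
has derivative $\E(\sigma+\theta)^{-2}/[\E(\sigma+\theta)^{-1}]^2-1\ge0$.
\end{pfof}

The proof of Theorem \ref{Main} uses three more lemmas. In the first, $\|\cdot\|$ is the $L^2$ norm of a random variable.

\begin{lemma}\label{LemScalar}
Let $K\in[4/3,2]$, and let $u\in(0,1]$ and $w$ be random variables satisfying (\ref{Kcond}). Put $q=1-\E u$ and $\rho=q/(1-q)$. For $o>0$ let $\xi=o\min(\rho,1)$ if $o<1$, and $\xi=0$ otherwise. Then
\[
\|w-o\|\le K(\|u-o\|+\xi).
\]
\end{lemma}

\begin{pfof}{Lemma \ref{LemScalar}}
If $o\ge1$, then $0\le o-w\le K(o-u)$. So let $o<1$. Put $t=1-o$, $k=K-1$, $\tau=o\rho$, $D=\E u-o$ and $V=\operatorname{Var}u$. Then
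\begin{equation}\label{ident}
q=\tau+\rho D,\qquad t=q+D,\qquad\|u-o\|^2=V+D^2 .
\end{equation}
Condition (\ref{Kcond}) gives
\begin{equation}\label{two}
|w-o|\le\max\{o,\,Ku-o\},\qquad|w-o|\le\max\{t,\,K(1-u)-t\}.
\end{equation}
As $k\le1$, it follows that $|w-o|\le K|u-o|+\min(o,t)$. This settles the case $\rho\ge1$, where $\xi=o$. It also settles the case $\rho<1$, $D\le0$, where $t\le\tau=\xi$.

There remains the case $\rho<1$, $D>0$. Since $[V+(D+\tau)^2]^{1/2}\le\|u-o\|+\tau$, it suffices to show that
\begin{equation}\label{goal}
\|w-o\|^2\le K^2V+K^2(D+\tau)^2 .
\end{equation}
The second bound in (\ref{two}) implies $(w-o)^2\le t^2+[K(\E u-u)+(Kq-t)_+]^2$. Therefore
\[
\|w-o\|^2\le K^2V+t^2+(Kq-t)_+^2\le K^2V+\max(t,Kq)^2 .
\]
By (\ref{ident}) we have $q\le D+\tau$. So (\ref{goal}) holds if $t\le K(D+\tau)$, that is, if $(\rho-k)D\le k\tau$.

Otherwise $r=\rho-k>0$ and $D>ko(1+k/r)$. The first bound in (\ref{two}) gives $\|w-o\|^2\le K^2V+o^2+(KD+ko)^2$. By the Cauchy--Schwarz inequality,
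\begin{align*}
\frac{K^2(D+\tau)^2-(KD+ko)^2}{o^2}&=(K\rho-k)\Big(\frac{2KD}o+K\rho+k\Big)\\
&\ge(k^2+Kr)\Big(k(3K+1)+\frac{2Kk^2}r\Big)\\
&\ge\Big(\sqrt{k^3(3K+1)}+\sqrt2Kk\Big)^2 .
\end{align*}
For $K\ge4/3$ this is at least $(\sqrt{5/27}+4\sqrt2/9)^2>1$, which proves (\ref{goal}).
\end{pfof}

Let $\mu_j$ be the spectral measure of $\bS$ at $\be_j$, so that $\int g\,d\mu_j=g(\bS)_{jj}$. With $o_j=\beta/\sigma_j$,
\begin{equation}\label{decomp}
\begin{aligned}
\beta^2L_F[w(\bS)/\beta]&=\sum_j\int(w-o_j)^2d\mu_j,\\
L_Q[w(\bS)/\beta]&=\sum_jo_j^{-2}\int(w-o_j)^2d\mu_j .
\end{aligned}
\end{equation}
The risks are obtained on replacing $\mu_j$ by $\E\mu_j$. Let $\pi_j$ stand for either measure, and define
\[
\eta_j=\pi_j((0,\infty)),\qquad\phi_j=\frac{\eta_j}{1-\eta_j},\qquad A_j=\int(u-o_j)^2d\pi_j,\qquad B_j=\int(w-o_j)^2d\pi_j .
\]
The $\eta_j$ are the diagonal entries of the projection onto the range of $\bS$, or their expectations. For $p>n$ they lie in $(0,1)$ almost surely and sum to $n$.

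Let $q_j,\rho_j,\xi_j,D_j,V_j$ and $\tau_j=o_j\rho_j$ be the quantities above, computed under $\pi_j$. Since $1-u$ vanishes at $x=0$, we have $q_j\le\eta_j$ and $q_j^2\le\eta_j(V_j+q_j^2)$. Thus $\rho_j\le\phi_j$ and $q_j^2\le\phi_jV_j$. The identities (\ref{ident}) hold for every $o>0$ and give
\begin{equation}\label{tau}
\tau_j\le\sqrt{\phi_jV_j}+\phi_j|D_j|\le\sqrt{\phi_j(1+\phi_j)A_j}.
\end{equation}
From now on $m=\lceil(p+n)/2\rceil$. Both $m-n$ and $p-m+1$ are at least $(p-n)/2$.

\begin{lemma}\label{LemSum}
Let $p>n$ and $\nu\ge n/(p-n)$, and suppose that
\begin{equation}\label{lev}
\phi_j\le2\nu\max(1,\sigma_j/\sigma_m)\quad\text{for all }j .
\end{equation}
Let $w$ satisfy (\ref{Kcond}) with $K\in[4/3,2]$. Then, both for the weights $g_j=1$ and for the weights $g_j=o_j^{-2}$,
\[
\sum_jg_jB_j\le K^2[1+\delta(\nu)]^2\sum_jg_jA_j .
\]
\end{lemma}

\begin{pfof}{Lemma \ref{LemSum}}
By Lemma \ref{LemScalar} and Minkowski's inequality it suffices to show that $\sum g_j\xi_j^2\le\delta(\nu)^2\sum g_jA_j$.

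Suppose first that $o_m\ge2$. For $j\ge m$ we have $g_jA_j\ge g_j(o_j-1)^2\ge1/4$, so $\sum g_jA_j\ge(p-n)/8$. On the other hand $g_j\xi_j^2\le\min(\rho_j,1)^2\le2q_j\le2\eta_j$. Hence $\sum g_j\xi_j^2\le2n\le16\nu\sum g_jA_j$.

Now suppose that $o_m<2$. Consider an index with $o_j<1$, drop the subscript, and put $\kappa=4\nu$. By (\ref{lev}), $\tau\le o\phi\le\kappa$, so $\xi\le\min(o,\kappa)$. From (\ref{tau}),
\[
\xi o\le\tau o\le\sqrt{\kappa(1+\kappa)A}.
\]
The atom of $\pi$ at zero gives $A\ge(1-\eta)(1-o)^2\ge o(1-o)^2/(o+\kappa)$. Therefore
\[
\xi(1-o)\le\min(o,\kappa)\sqrt{(o+\kappa)A/o}\le\kappa\sqrt{2A}.
\]
Adding the two bounds yields $\xi\le[\sqrt\kappa+(1+\sqrt2)\kappa]\sqrt A\le\delta(\nu)\sqrt A$.
\end{pfof}

\begin{lemma}\label{LemLev}
Let $p>n$. For $\pi_j=\mu_j$ one has $\phi_j\le X_j\max(1,\sigma_j/\sigma_m)$, where each $X_j$ is distributed as a ratio $\chi^2_n/\chi^2_{m-n}$ of independent variables. For $\pi_j=\E\mu_j$, condition (\ref{lev}) holds with $\nu=n/(p-n)$.
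\end{lemma}

\begin{pfof}{Lemma \ref{LemLev}}
The row space of $\bZ$ is uniformly distributed, so any $n$ columns of $\bZ$ are linearly independent almost surely. Choose a set $J\subset\{1,\dots,m\}\setminus\{j\}$ of size $m-1$. For $\pi_j=\mu_j$ the Sherman--Morrison formula gives
\[
\phi_j=\sigma_j\bz_j\tp\Big(\sum_{i\ne j}\sigma_i\bz_i\bz_i\tp\Big)^{-1}\bz_j\le\frac{\sigma_j}{\sigma_m}X_j,\qquad X_j=\bz_j\tp\Big(\sum_{i\in J}\bz_i\bz_i\tp\Big)^{-1}\bz_j .
\]
Here $\zeta=X_j/(1+X_j)$ is a diagonal entry of the projection onto the row space of the submatrix with columns $J\cup\{j\}$. That space is a uniform $n$-dimensional subspace of $\mathbb R^m$. So $\zeta$ has the $\mathrm{Beta}(n/2,(m-n)/2)$ distribution, which is the first claim.

With $H=\max(1,\sigma_j/\sigma_m)$ the bound implies $\eta_j\le H\zeta/[1+(H-1)\zeta]$. The right-hand side is concave in $\zeta$, and $\E\zeta=n/m$. By Jensen's inequality $\E\eta_j/(1-\E\eta_j)\le Hn/(m-n)\le2\nu H$.
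\end{pfof}

\begin{pfof}{Theorem \ref{Main}}
(i) Take $\pi_j=\E\mu_j$. With $G(\eta)=(1-\eta)^2/\eta$, inequality (\ref{tau}) reads $A_j\ge\tau_j^2G(\eta_j)$. The function $G$ is convex and decreasing on $(0,1)$. Lemma \ref{LemMono} with $b=\beta/\alpha$ shows that $\tau_j$ is nonincreasing in $\sigma_j$. Letting $b\to0$ in the same lemma shows that $\eta_j$ is nondecreasing in $\sigma_j$. Chebyshev's sum inequality and Jensen's inequality now give
\[
\sum_jA_j\ge\frac1p\sum_jG(\eta_j)\sum_j\tau_j^2\ge G(n/p)\sum_j\tau_j^2=\frac{(p-n)^2}{np}\sum_j\tau_j^2 .
\]
By Lemmas \ref{LemMatch} and \ref{LemScalar}, $\sqrt{B_j}\le K(\sqrt{A_j}+\tau_j)$. Minkowski's inequality and (\ref{decomp}) complete the proof.

(ii) Combine Lemmas \ref{LemMatch}, \ref{LemSum} and \ref{LemLev} with (\ref{decomp}).

(iii) Each of the events $\{\chi^2_d\ge d+2\sqrt{dt}+2t\}$ and $\{\chi^2_d\le d-2\sqrt{dt}\}$ has probability at most $e^{-t}$ \cite[Lemma 1]{LM00}. Since $m-n\ge16t$, we obtain $X_j\le2(2n+3t)/(m-n)\le2\nu$ for all $j$, with probability at least $1-2pe^{-t}=1-\epsilon$. This event does not involve $(\alpha,\beta)$. On it Lemma \ref{LemSum} applies with $\pi_j=\mu_j$.
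\end{pfof}

\begin{pfof}{Proposition \ref{PropSharp}}
(i) Assume $\mathcal C<\infty$. Let $\bZ=\sqrt{nr}\,\mathbf H$, where $\mathbf H$ is uniform among matrices with orthonormal rows and $0<r\le p/n$. If $r$ is replaced, with vanishing probability, by a value that brings its mean to $p/n$, then $\E(\bS)=\Sg$. Both estimators are bounded, so the risk inequality with constant $\mathcal C$ also holds for nonrandom $r$.

Take $\Sg=\bI$. Then $\bS$ is $r$ times a projection of rank $n$, and
\[
(p-n)[1-f(0)]^2+n[1-f(r)]^2\le\mathcal C\,n[1-u(r)]^2 .
\]
Letting $r\to0$ gives $f(0)=1$. So the ridge estimator has the form (\ref{match}) with $M=\alpha\lambda$, and $M=1$ if $\psi=1-\alpha$. If $M\le3$, choose $r$ with $w(r)=\sqrt\alpha$. Then $s\le4$, so $r\le p/n$, and (\ref{ratios}) gives $\sqrt{\mathcal C}\ge1-\sqrt\alpha+1/(M+\sqrt\alpha)$.

If $M>3$, take $\Sg=\diag(\ell,1,\dots,1)$ and $r=p/(n\alpha\ell)$, and let $\ell\to\infty$. Then $\alpha\bS\to X\be_1\be_1\tp$, where $X=(p/n)(\mathbf H\tp\mathbf H)_{11}$ has mean one and variance at most $2/n$. For the ridge estimator both $L_F$ and $L_Q/\ell^2$ converge boundedly to $w^2$ evaluated at $s=X$. For linear shrinkage they converge to $u^2$. Now $w\ge1-X/3$ and $|u-\frac12|\le\frac12|X-1|$. Hence $\|w\|\ge2/3$ and $\|u\|\le\frac12(1+\sqrt{2/n})$, which gives the other term of the minimum.

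(ii) Let $\mathbf H$ now have orthonormal columns and let $r\in(0,1)$, so that $\bS=r\Sg$. As before, such models are limits of models with $\E(\bS)=\Sg$. For $\Sg=\beta(1-\alpha r)^{-1}\bI$, linear shrinkage has zero loss. A finite $\mathcal C$ would thus force $1/f(x)=\alpha x+\beta$ on an interval, contrary to (\ref{root}).
\end{pfof}

\begin{pfof}{Theorem \ref{Dom}}
(i) Let $l_1,\dots,l_n$ be the nonzero eigenvalues of $\bY\tp\bY$ and put $s=\alpha l/(n\beta)$. The eigenvalues of $\OL$ and $\tilde\Om$ are $u/\beta$ and $w/\beta$, where $u=1/(1+s)$ and $s=1/w-w$. Let $h(l)=(w-u)/\beta$ and $g(l)=h(l)/l$. We have $w-u=uw(1-w)$, so $h(0)=0$ and $h>0$ elsewhere. Also $s^2(w-u)=(1-u)(1-w^2)(1-w)$, so $l^2h(l)$ is increasing. Since $u,w<1/s$,
\begin{equation}\label{diff}
L_F[\tilde\Om]-L_F[\OL]<\frac{2n}\alpha\sum_ig(l_i)-2\tr[\Om\,h(\bY\tp\bY)].
\end{equation}

The map $\bY\mapsto g(\bY\bY\tp)\bY$ is Lipschitz and sends a singular value $d$ to $F(d)=h(d^2)/d$. The divergence of such a map is
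\[
\sum_i\Big[F'(d_i)+(p-n)\frac{F(d_i)}{d_i}\Big]+2\sum_{i\ne j}\frac{d_iF(d_i)}{d_i^2-d_j^2},
\]
see \cite{CST13}. Gaussian integration by parts therefore gives the singular Stein--Haff identity (cf.\ \cite{KS08})
\[
\E\tr[\Om\,h(\bY\tp\bY)]=\E\Big\{\sum_i[(p-n-1)g(l_i)+2h'(l_i)]+\sum_{i\ne j}\frac{h(l_i)-h(l_j)}{l_i-l_j}\Big\}.
\]
Because $l^2h(l)$ is increasing, $h'\ge-2g$. For the same reason, if $r=l_i/l_j>1$, then
\begin{align*}
h(l_i)-h(l_j)+(l_i-l_j)[g(l_i)+g(l_j)]&=(2-1/r)h(l_i)+(r-2)h(l_j)\\
&\ge h(l_j)(r-1)^3(r+1)/r^3\ge0 .
\end{align*}
So each divided difference is at least $-g(l_i)-g(l_j)$, and the expression in braces is at least $(p-3n-3)\sum_ig(l_i)$. Taking expectations in (\ref{diff}) proves the claim.

(ii) Give $\Om$ the Wishart prior with $n/\alpha-n>p-1$ degrees of freedom and scale matrix $\alpha(n\beta)^{-1}\bI$. This prior is proper and the posterior mean is $(\alpha\bS+\beta\bI)^{-1}$. A unique Bayes rule with finite Bayes risk is admissible.
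\end{pfof}

Theorems \ref{Near} and \ref{Gain}(ii) hold on a common event. For Gaussian data with $p\ge16n$, let $\mathcal E$ be the event that
\begin{equation}\label{event}
\phi_j\le\max(1,\sigma_j/\sigma_m)\ \text{ for all }j,\qquad\tfrac14p\,\bI\preceq\bZ\bZ\tp\preceq4p\,\bI ,
\end{equation}
where $\pi_j=\mu_j$. Its probability is at least $1-Ce^{-cp}$. For the first condition this follows from Lemma \ref{LemLev} and the chi-squared tail bounds, since $n\le p/16$ and $m-n\ge15p/32$. For the second, the singular values of $\bZ$ lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ \cite[Theorem II.13]{DS01}, and we take $t=\sqrt p/4$.

Let $x_1\ge\dots\ge x_n$ be the nonzero eigenvalues of $\bS$, with unit eigenvectors $\bv_i$. Put $d_i=\beta\bv_i\tp\Om\bv_i$ and $s_i=\alpha x_i/\beta$. We have $\bv_i=\bY\tp\by_i/\sqrt{nx_i}$ for a unit vector $\by_i$, and $\bY\Om\bY\tp=\bZ\bZ\tp$. Hence on $\mathcal E$
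\begin{equation}\label{sd}
a/4\le s_id_i\le4a,\qquad a=\alpha p/n .
\end{equation}

\begin{pfof}{Theorem \ref{Near}}
Work on $\mathcal E$ and let $A=\beta^2L_F[\OL]$. Condition (\ref{lev}) holds with $\nu=1/2$, so Lemma \ref{LemSum} covers the range $1\le a\le8$. In general, with $u_i=u(x_i)$ and $w_i=w(x_i)$,
\[
\beta^2L_F[\hO^{(1)}]=A+\sum_{i\le n}\Delta_i,\qquad\Delta_i=(w_i-d_i)^2-(u_i-d_i)^2,\qquad\sum_{i\le n}(u_i-d_i)^2\le A .
\]
We bound each $\Delta_i$ and drop the index.

Let $a\ge8$. By (\ref{sd}), $d\ge au/4$. Hence $|w-u|\le u\le8(d-u)/a$, and so $\Delta\le24(u-d)^2/a$.

Let $a\le1$, so that $\alpha\le1/16$. Put $r=\min(u,1-u)=u\min(1,s)$. The indicator of $\{u>1/2\}$ satisfies (\ref{Kcond}) with $K=2$, and it differs from $u$ by $r$. Lemma \ref{LemSum} and the triangle inequality thus give $\sum r_i^2\le CA$. By (\ref{ratios}), $u-w=u(1-w)(1-w-\alpha)$.

If $w>u$, then $1-w<\alpha$ and $s\le2\alpha$. So $d\ge2$ by (\ref{sd}), and $\Delta<0$. Otherwise $0\le u-w\le r\min(1,s)$, because $1-w\le\min(1,s)$. For $s\le\sqrt a$ this gives
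\[
\Delta\le ar^2+2\sqrt a\,r|u-d|\le\sqrt a\,[2r^2+(u-d)^2].
\]
For $s>\sqrt a$ it gives, using (\ref{sd}),
\[
\Delta\le2d(u-w)\le8ar\min(1,1/s)\le16\sqrt a\,r^2 .
\]
Summing over $i$ yields $\sum\Delta_i\le C\sqrt a\,A$.
\end{pfof}

\begin{pfof}{Theorem \ref{Gain}}
(i) Keep $n$ and $p$ fixed, and put $\chi=\|\bz_1\|^2/n$ and $\lambda=\ell^{2/3}$. Partition $\bS$ after the first coordinate. Then $S_{11}=\ell\chi$, and $\bS_{22}$ does not depend on $\ell$.

We first bound the ridge risk. Equation (\ref{root}) with $\psi=1$ gives $|f(x)-1|\le|x-1|/\lambda$ and $1/f(x)\ge x-\lambda$. All eigenvalues of $\bS$ other than $x_1$ are at most $\|\bS_{22}\|$. Furthermore $f(x_1)\le1/\lambda$ unless $\ell\chi<2\lambda$. That event has probability $O(\ell^{-n/6})=o(1/\ell)$, and $f\le2$ always. Hence
\[
\E\|\ORi-(\bI-\bv_1\bv_1\tp)\|_F^2=o(1/\ell).
\]
Let $\vartheta$ be the angle between $\bv_1$ and $\be_1$. The eigenvector equation and $x_1\ge S_{11}$ give $\sin\vartheta\le(\|\bS_{21}\|+\|\bS_{22}\|)/S_{11}$. Here $\E(\|\bS_{21}\|/S_{11})^2=(p-1)/[(n-2)\ell]$ and $\E(\|\bS_{22}\|/S_{11})^2=O(\ell^{-2})$. Since $\|\bv_1\bv_1\tp-\be_1\be_1\tp\|_F^2=2\sin^2\vartheta$, we conclude that
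\begin{equation}\label{up}
\limsup_{\ell\to\infty}\ell\,\Rk_F[\ORi]\le\frac{2(p-1)}{n-2}.
\end{equation}

For linear shrinkage put $f_i=1/(\alpha x_i+\beta)$. The Frobenius distance between two symmetric matrices is at least the Euclidean distance between their ordered eigenvalues \cite{HW53}. Thus
\begin{align*}
L_F[\OL]&\ge(f_1-1/\ell)^2+\sum_{i=2}^n(f_i-1)^2+(p-n)(1/\beta-1)^2\\
&\ge(f_1-1/\ell)^2+\frac{p-n}{p-1}\sum_{i=2}^n(1/\beta-f_i)^2 .
\end{align*}
Fix $\bZ$ and let $\ell\to\infty$. Then $x_1/\ell\to\chi$. The values $x_2,\dots,x_n$ converge to the eigenvalues of the compression of $\sum_{j\ge2}\bz_j\bz_j\tp/n$ to $\bz_1^\perp$. These limits are positive, and their sum $X$ is distributed as $\chi^2_{(n-1)(p-1)}/n$, independently of $\chi$.

Consider any sequence $(\ell,\alpha,\beta)$ with $\ell\to\infty$ along which $\ell L_F[\OL]$ stays bounded. The first line above forces $\beta\to1$, $\alpha\to0$ and $\alpha\ell\to\infty$. Then $f_1-1/\ell\sim1/(\alpha\ell\chi)$ and $1/\beta-f_i\sim\alpha x_i$ for $i\ge2$. With $\varkappa=(p-n)/[(p-1)(n-1)]$, the second line gives
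\[
\ell L_F[\OL]\ge[1+o(1)]\Big(\frac1{\ell\alpha^2\chi^2}+\varkappa\ell\alpha^2X^2\Big)\ge[1+o(1)]\,\frac{2\sqrt\varkappa\,X}{\chi}.
\]
Now $\E(X/\chi)=(n-1)(p-1)/(n-2)$. Fatou's lemma and (\ref{up}) give the claim.

(ii) Work on $\mathcal E$. Put $\beta=1/f(0)$, $w=\beta f$ and $B=\sum_jB_j=\beta^2L_F[f(\bS)]$. The atom at zero gives $B_j\ge(1-\eta_j)(1-o_j)^2$. By (\ref{event}), $\eta_j\le1/2$ for $j\ge m$, so $\sum_{j\ge m}(1-o_j)^2\le2B$.

Suppose that $B\ge\sqrt n$. If $o_j\le2$, then $(1-o_j)^2\le B_j+\eta_j$. If $j<m$ and $o_j>2$, then $(1-o_j)^2\le(1-o_i)^2$ for all $i\ge m$. Since $m\le2(p-m+1)$, it follows that $\sum_j(1-o_j)^2\le7B+n\le8\sqrt n\,B$. The left-hand side is the limit of $\beta^2L_F[\OL(\alpha,\beta)]$ as $\alpha\to0$.

Suppose now that $B<\sqrt n$. Then $o_m\le2$, since $(p-m+1)/2\ge n$. So (\ref{event}) gives $B_j\ge\frac14\min(o_j,2)(1-o_j)^2$. Let $U=\{x:w(x)\le1/2\}$. We claim that
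\[
\max(o_j,o_j^2)\,\mu_j(U)\le64B_j,\qquad(1-o_j)^2\mu_j(U^c)\le16B_j .
\]
The lower bound on $B_j$ proves the first inequality for $o_j\le3/4$ and the second for $o_j\ge1/4$. In the remaining cases use $|w-o_j|\ge|o_j-1/2|$ on $U$ and on $U^c$, respectively. Summing over $j$ yields
\[
\|1_{U^c}(\bS)-\beta\Om\|_F^2\le80B,\qquad\sum_{x_i\in U}d_i\le64B,\qquad\sum_{x_i\notin U}(1-d_i)^2\le16B .
\]
By (\ref{sd}) we have $u_i\le4d_i/a$, and $1-u_i\le8a$ whenever $d_i\ge1/2$. At most $64B$ indices have $x_i\notin U$ and $d_i<1/2$. Hence
\[
\|u(\bS)-1_{U^c}(\bS)\|_F^2\le(256B/a)^2+64na^2+64B .
\]
Take $a^2=B/\sqrt n<1$, or let $a\to0$ if $B=0$. Then $\alpha=an/p\le1$, and the triangle inequality completes the proof.
\end{pfof}

\begin{pfof}{Proposition \ref{PropT}}
Let $\bv$ be a unit vector that is not an eigenvector of $\bT$, and let $\Sg=\bT^{-1}+\ell\bv\bv\tp$. As $\ell\to\infty$,
\[
\Om\to\Om_\infty=\bT-\bT\bv\bv\tp\bT/(\bv\tp\bT\bv),
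\]
a matrix whose null space is spanned by $\bv$. Take $\alpha=\ell^{-1/2}$. Since $\Sg^{1/2}=\sqrt\ell\,\bv\bv\tp+O(1)$, we have $\alpha\bS=\mathbf a\mathbf a\tp+o(1)$ almost surely, where $\mathbf a=\sqrt{\alpha/n}\,\bY\tp\bZ\bv/\|\bZ\bv\|$. The length of $\mathbf a$ diverges and its direction tends to $\bv$. So the archetype converges boundedly to $\Om_\infty$, and its risk tends to zero.

It remains to show that the smallest ridge risk does not tend to zero. Otherwise, along a subsequence, ridge estimators $\hO$ converge to $\Om_\infty$ almost surely. Let $\mathbf g$ be uniform on the unit sphere of the null space of $\bZ$. Unconditionally, $\mathbf g$ is uniform on the unit sphere of $\mathbb R^p$. The vector $\by=\Om^{1/2}\mathbf g$ satisfies $\bS\by=\mathbf0$. The estimating equation $\hO^{-1}=\bS+\lambda(\hO-\bT)$ then gives $\by=\lambda\hO(\hO-\bT)\by$. In the limit, the vectors $\by_\infty=\Om_\infty^{1/2}\mathbf g$ and
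\[
\Om_\infty(\Om_\infty-\bT)\by_\infty=-\frac{\bv\tp\bT\by_\infty}{\bv\tp\bT\bv}\,\Om_\infty\bT\bv
\]
are therefore linearly dependent. The law of $\by_\infty$ gives no mass to any proper subspace of $\bv^\perp$. As $\bT\bv$ is not parallel to $\bv$, the displayed vector is almost surely a nonzero multiple of the fixed vector $\Om_\infty\bT\bv$. So $\by_\infty$ lies on a fixed line, which is impossible because $\bv^\perp$ has dimension $p-1\ge2$.
\end{pfof}

\end{document}
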